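# INSTANCE-OPTIMAL ACCURATE FORESTS FROM SHORT SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that reconstructs a phylogenetic forest on $n$ taxa under the Cavender–Farris–Neyman model. It is told nothing about the edge lengths. On every binary tree its output is, with probability at least $1-1/n$, a correct edge-disjoint subforest. On each individual tree with edge lengths in $[f,g]$, this forest is optimal up to a constant factor in the sequence length: for $k\ge\log n$, from $C(f,g)k$ sites it has, with high probability, no more components than any equally reliable method returns on average from $k$ sites. For fixed $f$ and $g$, we deduce the trade-off between sequence length and number of components for worst-case and for uniformly random trees. The algorithm reads the sequences, not only their distances, and its running time has high degree.

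## 1. Introduction

Short sequences often do not determine a phylogeny, and a method that must return a whole tree will then assert false splits. A safer goal is a forest of correct, edge-disjoint subtrees with few components. This raises two questions: how few components do the data permit, and can that number be reached without knowing the edge lengths?

Building on the fast converging methods of [7], Mossel [14] constructed such a forest when bounds $f\le g$ on the edge lengths are known. Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao [4] removed the need to know them. Their main results are a guarantee against false assertions, and the recovery of almost all trees from sequences of polylogarithmic length. They also pose the problem of minimizing the number of components, within a class of decompositions of the distance matrix. Later methods contract short edges [6, 9]. The forest guarantees in [4, 6, 14] depend on distances to nearby leaves.

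Estimating ancestral sequences reaches deeper. When $g<g^*=\frac14\log 2$, logarithmic length suffices for the whole tree [5, 12, 13, 15, 16], generally under a discretization of the edge lengths (see the discussion in [16]). For larger $g$, polynomial length is necessary [13]. The closest predecessor of our algorithm is that of Mihaescu, Hill and Rao [12], which combines ancestral estimation with reliable forests. It stops at edges that are too long for the phase transition. None of these works shows that its forest is as good as that of every other reliable method on the same tree.

We prove such a statement, up to a constant factor in the sequence length, for all fixed $f$ and $g$. The optimal number of components turns out to be governed by the number of edges that have small effective conductance to the leaves on one side.

Our quartet test is the four-point test with confidence intervals, as in [2, 4], applied to estimated ancestral sequences. Weighted linear ancestral estimates and their electrical description come from [8], and were used for phylogenies in [15]. The main difficulty is that the same sites must serve to choose the subtrees, learn the weights and run the tests, at every level. We handle this with a table whose entries each depend on one side of an edge only, and with a moment recursion that controls the accumulated error in the weights.

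The next subsection states the results. Section 2 presents the algorithm and proves its accuracy. Section 3 bounds the number of components, and Section 4 proves optimality.

### 1.1. Definitions and notation.

Let $T$ be an unrooted binary tree whose leaves are $n\ge4$ taxa, with edge lengths $d(e)>0$. Put $\theta(u,v)=e^{-2d(u,v)}$. In the Cavender–Farris–Neyman (CFN) model each vertex $v$ carries a sequence $\sigma_v\in\{\pm1\}^k$. The sites are independent. At each site the state at a fixed vertex is uniform, and it flips along each edge $e$ independently with probability $(1-\theta(e))/2$. Only the leaves are observed.

We write $\mathbb T[f,g]$ for the trees with all lengths in $[f,g]$. The letters $C,c$ denote positive constants that depend only on $f,g$ and may change from line to line.

For a set $S$ of taxa, the *span* $[S]$ is the smallest subtree of $T$ containing $S$, and $T|S$ is the span with its vertices of degree two suppressed. Since $T$ is binary, edge-disjoint spans of disjoint sets are vertex-disjoint.

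**Definition 1.** *A* forest *is a partition of the taxa into $\alpha$ sets, each with a binary tree on it. It is* accurate *if the tree on each set $S$ is $T|S$ and the spans are edge-disjoint. A method is* $\delta$-reliable *on a class of trees if, for each tree in the class, its output is accurate with probability at least $1-\delta$.*

Deleting an edge of $T$ leaves two *clades*, each rooted at an end of that edge.

**Definition 2.** *For a rooted binary tree $K$, put $R(K)=0$ if $K$ is a leaf. Otherwise let the root be joined to subtrees $K_1,K_2$ by edges with parameters $\theta_1,\theta_2$, and put*
$$S_j=\theta_j^{-2}(1+R(K_j))-1,\qquad \frac1{R(K)}=\frac1{S_1}+\frac1{S_2}.$$
*The* signal *of $K$ is $\eta(K)=1/(1+R(K))$. An edge is* $t$-weak *if one of its clades has signal less than $t$. The number of $t$-weak edges of $T$ is $N(t)$.*

Here $R$ is the effective resistance of [8]. Since $R(K)\le S_j$,
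$$\eta(K)\ge\theta_j^2\,\eta(K_j).\tag{1}$$

**Theorem 1.** *Algorithm 1 receives only the sequences and $\delta\in(0,1)$, and uses $\mathrm{poly}(n,k)$ arithmetic operations.*

(a) *It is $\delta$-reliable on all binary trees.*

(b) *For all $0<f\le g$ there is $C_1=C_1(f,g)$ with the following property. Let $T$ be any binary tree, let $t=C_1\sqrt{\log(nk/\delta)/k}$, and let $b$ be the number of edges that are $t$-weak or have length outside $[f,g]$. With probability at least $1-\delta$, the output is accurate and $\alpha\le\max\{1,17b\}$.*

Thus an edge that is very short or very long enters the bound just as a weak edge does. The converse holds even for methods that know $f$ and $g$, are randomized, and have unlimited time.

**Theorem 2.** *There is $c_1=c_1(f,g)>0$ such that, for $\delta\le1/16$ and $k\ge\log(1/\delta)$, every method that is $\delta$-reliable on $\mathbb T[f/2,2g]$ satisfies, on every $T\in\mathbb T[f,g]$,*
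$$\mathbb E\,\alpha\ \ge\ 1+\tfrac1{52}\,N\!\left(c_1\sqrt{\log(1/\delta)/k}\right).$$

Our main result combines the two.

**Theorem 3.** *Let $n\ge16$, $\delta\le1/n$ and $k\ge\log(1/\delta)$. Let $\mathcal B$ be any method that uses $k$ sites and is $\delta$-reliable on $\mathbb T[f/2,2g]$. On every $T\in\mathbb T[f,g]$, Algorithm 1 with at least $C(f,g)k$ sites returns, with probability at least $1-\delta$, an accurate forest whose number of components is at most the expected number returned by $\mathcal B$ on $T$.*

**Theorem 4.** *Let $n\ge16$, $\delta=1/n$, $\beta=g/g^*-1$ and $\kappa=k/\log n\ge C(f,g)$. If $\beta<0$, Algorithm 1 recovers each $T\in\mathbb T[f,g]$ with probability at least $1-1/n$. Otherwise consider the table*

| | worst topology | uniformly random topology |
|---|---|---|
| $\beta=0$ | $n\exp(-\Theta(\sqrt\kappa))$ | $n\exp(-\exp(\Theta(\sqrt\kappa)))$ |
| $\beta>0$ | $\Theta(n\kappa^{-1/(2\beta)})$ | $n\exp(-\Theta(\kappa^{1/(2\beta)}))$ |

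*For each entry $F$, Algorithm 1 has $\mathbb E\alpha\le2+F$ for any lengths in $[f,g]$. Every method that is $\delta$-reliable on $\mathbb T[f/2,2g]$ has $\mathbb E\alpha\ge F$ when all lengths equal $g$. The implied constants depend on $f,g$ and differ between the two bounds.*

For comparison, the bound of [14], which is Theorem 1 in [4], gives $1+O(n\kappa^{-1/(2\beta+2)})$ components in the worst case. The proof of Theorem 4 also makes the polylogarithm of [4, Theorem 4] explicit. Almost all trees are recovered from $C\log n$, $C\log n(\log\log n)^2$ or $C(\log n)^{1+2\beta}$ sites, according as $\beta<0$, $\beta=0$ or $\beta>0$.

## 2. The Algorithm

The algorithm first fills a table with rooted subtrees, merging two at a time when quartet tests justify it. These subtrees may overlap. A local search then selects a disjoint family. Put
$$L=25\log(nk/\delta),\qquad \epsilon=\sqrt{L/k},\qquad\gamma=14\epsilon,\qquad\Lambda=\epsilon^{-1/2}.$$

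**Algorithm 1** (Forest reconstruction)

```
if γ > 1/2 then return the n singletons
for τ = 2γ, 4γ, 8γ, ... while τ ≤ 1 do
    build the table with threshold τ   (Algorithm 2)
    assemble a forest from the table   (Algorithm 3)
return one of these forests with the fewest components
```

On $\mathbb R^k$ we use $\langle x,y\rangle=\frac1k\sum_ix_iy_i$ and its norm $\|\cdot\|$. Products of sequences are taken sitewise. We need two standard inequalities.

First, let $z$ be fixed with $\|z\|\le1$, and let $s$ have independent $\pm1$ entries of mean $\theta$. Then $\zeta=\langle z,s\rangle-\theta\langle z,\mathbf 1\rangle$ satisfies [10]
$$\mathbb Ee^{a\zeta}\le e^{a^2/(2k)}\quad(a\in\mathbb R),\qquad \mathbb P[|\zeta|>2\epsilon]\le2e^{-L}.\tag{2}$$

Second, let $\|z\|,\|z'\|\le1$, and let $\pi$ be a uniform permutation of the sites. For $x>0$,
$$\mathbb P\Big[|\langle z,\pi z'\rangle-\langle z,\mathbf 1\rangle\langle z',\mathbf 1\rangle|>6\Big(\sqrt{\tfrac xk}+\|z\|_\infty\|z'\|_\infty\tfrac xk\Big)\Big]\le4e^{-x}.\tag{3}$$
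This is the Bernstein inequality for permuted sums [3, Theorem 4.3], restated in [1, Theorem 1.5], applied to the array $z_iz'_j/k$. If both sup norms are at most $\Lambda$ and $x=L$, the deviation in (3) is at most $12\epsilon$.

### 2.1. Clusters and ancestral estimates.

A *cluster* is a taxon, or an unordered pair $(X,Y)$ of clusters with no common taxa, called its children. It is thus a rooted binary tree. We count a cluster among its own subclusters.

**Definition 3.** *A taxon $x$ is a* true *cluster, with* link *$\lambda(x)=\{x\}$. True clusters $X,Y$* face each other *if their spans are vertex-disjoint and the path joining the spans has its ends in $\lambda(X)$ and $\lambda(Y)$. This path is their link $\lambda(X,Y)$, and its ends are their* exits. *In that case, and only then, $M=(X,Y)$ is true, and $\lambda(M)=\lambda(X,Y)$.*

*A true cluster $M$* faces *an edge $e$ outside $[M]$ if the vertex of $[M]$ nearest to $e$ lies in $\lambda(M)$. Two true clusters* straddle *$e$ if they face it from opposite sides; equivalently, they face each other and $e$ lies on their link.*

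A *branch* of a true cluster $M$ is an edge of $T|M$, regarded as a path in $T$. The following facts hold by induction when $M$ is true and is not a taxon.

* **(F1)** Each end of $\lambda(M)$ is a leaf or has degree three in $[M]$, and the interior vertices of $\lambda(M)$ have degree two in $[M]$. Suppressing the root of $M$ gives $T|M$, and $M$ is determined by its taxa and its link. Each branch lies in the link of a single subcluster.
* **(F2)** $M$ faces $e$ exactly when $e$ lies in a subtree hanging from an interior vertex of $\lambda(M)$. All subclusters of $M$ then face $e$ from the same side.
* **(F3)** Two disjoint subclusters of $M$ face each other, and the branches on their link can be read off from $M$. All taxa of $M$ outside a subcluster reach the span of that subcluster at the same vertex.

To apply (3) we need vectors with small entries. For a unit vector $\phi$, let $\phi^\flat$ be $a\phi$ with its entries truncated to $[-\Lambda,\Lambda]$, where $a\ge1$ is the least value for which the result has norm one. If there is no such $a$, put $\phi^\flat=\Lambda\operatorname{sign}\phi$. In all cases $0<\|\phi^\flat\|\le1$ and $\|\phi^\flat\|_\infty\le\Lambda$.

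**Lemma 1.** *If $\sigma\in\{\pm1\}^k$ and $|\langle\phi,\sigma\rangle|\ge1/\Lambda$, then $\|\phi^\flat\|=1$ and $|\langle\phi^\flat,\sigma\rangle|\ge|\langle\phi,\sigma\rangle|$.*

*Proof.* Assume $m=\langle\phi,\sigma\rangle>0$. By Cauchy–Schwarz, $\phi$ is nonzero on a fraction at least $m^2\ge\Lambda^{-2}$ of the sites, so $a$ exists. Let $r=a\phi-\phi^\flat$. Wherever $r_i\ne0$ we have $\phi_i^\flat=\Lambda\operatorname{sign}r_i$. Hence $\Lambda\langle r,\sigma\rangle\le\langle r,\phi^\flat\rangle\le a-1$, and $\langle\phi^\flat,\sigma\rangle\ge am-(a-1)/\Lambda\ge m$. □

Each cluster $M$, true or not, receives a subspace $U(M)\subset\mathbb R^k$ of dimension one or two, with an ordered orthonormal basis. Its *net* consists of $\pm u_1$ if the basis is $(u_1)$. If the basis is $(u_1,u_2)$, the net consists of the $8k$ unit vectors along $iu_1+ju_2$, for integers with $\max(|i|,|j|)=k$. Every unit vector of $U(M)$ is within $1/k$ of the net. Let $\Psi(M)$ be the image of the net under $\flat$.

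For a taxon $x$ the basis is $(\sigma_x)$. For $M=(X,Y)$, with $X$ containing the least taxon, proceed as follows.

1. Find unit vectors in $U(X)$ and $U(Y)$ with the largest inner product.
2. Round them to the nets and apply $\flat$, obtaining $y\in\Psi(X)$ and $y'\in\Psi(Y)$.
3. Let $U(M)=\operatorname{span}(y,y')$, with the Gram–Schmidt basis.

Ties are broken using coordinates in the bases. The construction reads only the sequences of the taxa of $M$. It is *equivariant*: it commutes with permuting the sites and with changing the sign of all sequences at a site. Define
$$\hat\rho(X,Y)=\max\{|\langle\psi,\psi'\rangle|:\psi\in\Psi(X),\ \psi'\in\Psi(Y)\}.$$
For the analysis, if $X$ is true and the vertex $a$ of $[X]$ nearest to $v$ lies in $\lambda(X)$, put
$$m(X,v)=\theta(a,v)\max_{\psi\in\Psi(X)}|\langle\psi,\sigma_a\rangle|.$$

### 2.2. A reliability criterion for merging.

We say that *$XY|ZW$ passes* if $(\hat\rho(X,Y)-\gamma)_+(\hat\rho(Z,W)-\gamma)_+$ strictly exceeds both
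$$(\hat\rho(X,Z)+\gamma)(\hat\rho(Y,W)+\gamma)\quad\text{and}\quad(\hat\rho(X,W)+\gamma)(\hat\rho(Y,Z)+\gamma).$$
A branch of $M$ and a branch of $M'$ are *separated* if $XY|ZW$ passes for some disjoint subclusters $X,Y$ of $M$ whose link contains the first branch, and some disjoint subclusters $Z,W$ of $M'$ whose link contains the second. By (F3), this can be checked without knowing $T$.

Write $Y_1,Y_2$ for the children of $Y$, with $Y_1=Y_2=Y$ if $Y$ is a taxon. The pair $(X,Y)$ is *accepted* if the following conditions hold, and also hold with $X$ and $Y$ exchanged.

* **(A1)** $X$ and $Y$ have no common taxa, and every branch of $X$ is separated from every branch of $Y$.
* **(A2)** If $X=(X_1,X_2)$ and $X_1=(P,Q)$, for either ordering of the children of $X$, then $PQ|X_2Y_i$ passes for $i=1,2$.
* **(A3)** The numbers $\hat\rho(X,Y_1)$, $\hat\rho(X,Y_2)$ and $\hat\rho(Y_1,Y_2)$ are at least $\tau$, and $\hat\rho(X,Y_1)\hat\rho(X,Y_2)\ge\tau\hat\rho(Y_1,Y_2)$.

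Let $X^\circ$ be the set consisting of the least taxon of $X_1$ and the least taxon of $X_2$. The *key* of $(X,Y)$ is $\{X^\circ,Y^\circ\}$. There are at most $n^4$ keys. The key of a true cluster determines its link, which is the path joining $[X^\circ]$ to $[Y^\circ]$.

**Algorithm 2** (Table of clusters)

```
each taxon has its own slot, and is an entry of every round 0, ..., n
for r = 1 to n do
    the candidates are the accepted pairs of entries of round r−1
    for each pair of keys (χ, χ') do
        among the candidates with key χ that have a subcluster
        with key χ', store one with the most taxa in slot (r, χ, χ')
        (break ties by a fixed order on clusters)
```

Subclusters of entries are entries. For the analysis, the *ideal table* is built in the same way, except that a candidate must also be true.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds for every $\tau$. If entries $X,Y$ of the ideal table face each other and $v\in\lambda(X,Y)$, then*
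$$|\hat\rho(X,Y)-m(X,v)m(Y,v)|\le\gamma.\tag{4}$$

*Proof.* By (F2), whether the content of a slot faces a given edge $e$, and from which side, depends only on the slot. We claim that the content of a slot facing $e$ is a function of the leaf sequences on its side of $e$, invariant under signed permutations of the sites. Indeed, by (F2) every candidate for the slot is a pair of entries of the previous round that face $e$ from the same side. Its acceptance depends only on the sequences of its own taxa. The claim follows by induction on $r$.

Fix two slots whose contents would face each other, with exits $a,a'$. Fix an index in each net, and let $\psi,\psi'$ be the corresponding elements of the sets $\Psi$, or zero if they do not exist. Apply the claim to the first and last edges of the link. By equivariance, $z=\psi\sigma_a$ is a function of the flips on the edges behind $a$, and $z'=\psi'\sigma_{a'}$ is a function of the flips behind $a'$. So $z$, $z'$ and $s=\sigma_a\sigma_{a'}$ are independent, and the law of $z'$ is invariant under permutations.

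Now $\langle\psi,\psi'\rangle=\langle sz,z'\rangle$. By (3) and then (2),
$$|\langle\psi,\psi'\rangle-\theta(a,a')\langle\psi,\sigma_a\rangle\langle\psi',\sigma_{a'}\rangle|\le14\epsilon$$
except with probability $6e^{-L}$. Maximizing absolute values over $\psi,\psi'$ gives (4). There are at most $k$ thresholds, $2n^9$ slots and $8k$ indices, so the total failure probability is at most $1536\,n^{18}k^3e^{-L}\le\delta/2$. □

**Lemma 3.** *On $\mathcal E$, the following hold for entries of the ideal table.*

(i) *If $X,Y$ and $Z,W$ straddle a common edge, then $XY|ZW$ fails. In particular, separated branches share no edge of $T$.*

(ii) *Every accepted pair is true. Hence Algorithm 2 builds the ideal table.*

(iii) *If $(X,Y)$ is an entry, then $m(X,v)^2\ge\tau/6$ for all $v\in\lambda(X,Y)$.*

*Proof.* (i) Say $X$ and $Z$ lie on the same side of the edge, and let $v$ be one of its ends. Then $X,W$ and $Z,Y$ also straddle it. By (4), the product $m(X,v)m(Y,v)m(Z,v)m(W,v)$ is at least the left side of the test, and at most one of the two right sides.

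(ii) By (A1) and (i), $[X]$ and $[Y]$ are vertex-disjoint. Let the path joining them have ends $q\in[X]$ and $q'\in[Y]$, and suppose $q\notin\lambda(X)$. Then $q$ lies in the span of a child $X_1=(P,Q)$ and differs from its exit $a$.

Let $e$ be the first edge on the path from $a$ to $q$. It lies in $\lambda(X_1)$, so $P,Q$ straddle it. The cluster $X_2$ faces $e$ from the side of $a$, while $Y$ lies on the other side. If $Y$ is a taxon, it faces $e$. Otherwise a child of $Y$ whose span misses $q'$ faces $e$. So $X_2,Y_i$ straddle $e$ for some $i$, and (i) contradicts (A2). Thus $q\in\lambda(X)$, and symmetrically $q'\in\lambda(Y)$. The two tables now agree by induction on the round.

(iii) Let $a$ be the exit of $Y$, and put $x=m(X,a)$ and $y_i=m(Y_i,a)$. The three estimates in (A3) are within $\gamma$ of $xy_1$, $xy_2$ and $y_1y_2$, and each is at least $\tau\ge2\gamma$. Hence
$$x^2=\frac{(xy_1)(xy_2)}{y_1y_2}\ge\frac{\tau/4}{3/2}.$$
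Finally, $m(X,v)\ge x$ along the link. □

The tests also succeed when they should. We say that $X$ *faces the vertex $q$ along $e$* if $e$ is incident to $q$ and $X$ faces $e$ from the side not containing $q$.

**Lemma 4.** *Assume $\mathcal E$ and $\tau>24\gamma/(1-e^{-2f})$.*

(i) *Let $d(q,q')\ge f$. Suppose entries $X,Y$ face $q$ along the two edges not leading to $q'$, and entries $Z,W$ face $q'$ along the two edges not leading to $q$. If $m(X,q)$, $m(Y,q)$, $m(Z,q')$ and $m(W,q')$ are at least $\sqrt{\tau/6}$, then $XY|ZW$ passes.*

(ii) *Any two branches of entries at distance at least $f$ in $T$ are separated.*

*Proof.* (i) Let $p$ be the product of the four values. By (4), the left side of the test is at least $(1-12\gamma/\tau)^2p$. Each right side is at most $(e^{-2f}+12\gamma/\tau)^2p$, which is smaller.

(ii) Let the path joining the branches run from $q$, on a branch of $M$, to $q'$. The two other edges at $q$ lie in $[M]$, so each lies in the link of a subcluster of $M$. For each of the two edges, take the child of that subcluster on the side away from $q$. These children $X,Y$ face $q$ along the two edges, and their link contains the given branch by (F1). By Lemma 3(iii), $m(X,q)$ and $m(Y,q)$ are at least $\sqrt{\tau/6}$. Do the same at $q'$ and apply (i). □

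### 2.3. Forest assembly.

Each set of the current forest has a *host*, a table entry containing it, and its tree is the restriction of the host. An entry $K$ is *clear of* a set $S$ if every branch of $K$ is separated from every branch of the host of $S$ that lies between two taxa of $S$.

**Algorithm 3** (Local search)

```
start from the singletons, each its own host
a move consists of:
    choosing an entry K, deleting its taxa from all sets,
        and discarding the empty sets;
    optionally splitting one remaining set along an edge of its tree;
    adding K as a new set, with host K
the move is legal if K is clear of every other resulting set
while some legal move reduces the number of sets, make it
```

*Proof of Theorem 1(a).* On $\mathcal E$ all entries are true, so all trees are correct. Deleting taxa and splitting along an edge preserve edge-disjointness. By Lemma 3(i), so does the addition of $K$ in a legal move. □

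### 2.4. Time complexity.

Each round has at most $n^8+n$ entries, each with fewer than $2n$ subclusters. Computing an estimate takes a $2\times2$ singular value decomposition and $O(k)$ truncations. The local search makes fewer than $n$ moves, each chosen among polynomially many. So the number of arithmetic operations, square roots included, is polynomial in $n$ and $k$ on every input. The degree is far higher than in the $O(n^4)$ bound of [4], and we have not tried to reduce it.

## 3. Short sequences

In this section we prove Theorem 1(b). The first step shows that the learned estimates lose only a constant factor of the signal, however many levels they pass through.

Let $W$ be a fixed true cluster, with a chosen exit in the interior of its link (or $W$ itself, if it is a taxon). Each proper subcluster has an exit, at the end of its parent's link. These exits form a rooted binary tree $T_W$, on which the sequences follow the CFN model.

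**Lemma 5.** *Suppose the edges of $T_W$ have lengths in $[f,2g]$, and the subtree of $T_W$ below every vertex has signal at least $t\ge C\epsilon$. Then, except with probability $400|W|k^2e^{-L}$, every subcluster $X$ with exit $v$ satisfies $m(X,v)^2\ge ct$. Here $|W|$ is the number of taxa of $W$.*

*Proof.* For a vertex $v$ of $T_W$, let $U_v$ and $\Psi_v$ belong to its cluster, and let $R_v$ be the resistance of the subtree below $v$. Let $\mu_v$ be the norm of the projection of $\sigma_v$ on $U_v$, and put $\hat R_v=\mu_v^{-2}-1$. We shall compare $\hat R_v$ with $R_v$. Set
$$A=3\Big(e+\frac2{1-e^{-4f}}\Big),\qquad u=\frac t{1+eA}.$$
We may assume $\epsilon\le c_0u$, with $c_0$ as small as we wish in terms of $f,g$. The constants $C$ below do not depend on $c_0$.

We construct events $G_v$ that depend only on the flips below $v$ and are invariant under permutations of the sites. On $G_v$ we will have $\mu_v^2\ge u$, and every unit vector of $U_v$ will have sup norm at most $C\Lambda$. At a leaf, $G_v$ is the sure event.

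*Step 1: the noise at one vertex.* Let $p$ have children $1,2$, with edge parameters $\theta_1,\theta_2$. By equivariance we may take $\sigma_p=\mathbf 1$. Generate the data in three stages: the flips below the two children; the flips on the two edges at $p$; and a uniform permutation of the sites, applied to everything on the second side. The last stage does not change the law. Condition on the first stage, and assume $G_1\cap G_2$.

Let $\phi_j$ be the unit vector along the projection of $\sigma_j$ on $U_j$, and put $\zeta_j=\langle\phi_j,\sigma_p\rangle-\theta_j\mu_j$. It satisfies (2). Let $z_j$ be the coordinate vector of the projection of $\sigma_p$ on $U_j$. Its Euclidean length satisfies $|z_j|\ge\theta_j\mu_j+\zeta_j$.

Write the matrix of inner products between the two bases as $z_1z_2^{\mathsf T}+\Delta$. Apply (3) to its entries. Since $\Lambda^2x/k\le\sqrt{x/k}$ for $x\le L$, the operator norm of $\Delta$ obeys
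$$\mathbb P[k\|\Delta\|^2>Cx]\le16e^{-x}\qquad(0<x\le L).\tag{5}$$
Let $H$ be the event that $k\|\Delta\|^2\le CL$ with this constant, that $|\zeta_j|\le2\epsilon$ for $j=1,2$, and that for all $\psi_j\in\Psi_j$,
$$|\langle\psi_j,\sigma_p\rangle|\le\theta_j+2\epsilon,\qquad|\langle\psi_1,\psi_2\rangle-\langle\psi_1,\sigma_p\rangle\langle\psi_2,\sigma_p\rangle|\le12\epsilon.$$
By (2), (3) and (5), $H$ fails with probability at most $308k^2e^{-L}$. Define
$$G'_p=G_1\cap G_2\cap H,\qquad G_p=G'_p\cap\{\mu_p^2\ge u\}.$$

*Step 2: a recursion on $G_p'$.* Here $|z_j|\ge c\sqrt u$. The algorithm selects a top singular pair of $z_1z_2^{\mathsf T}+\Delta$, whose singular value is at least $|z_1||z_2|-\|\Delta\|$. Project the singular vector equations orthogonally to $z_j$. This shows that the sine of the angle between the $j$th selected vector and $z_j$ is at most
$$\frac{\|\Delta\|}{|z_1||z_2|-\|\Delta\|}\le\frac{C\|\Delta\|}u.$$
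Rounding to the net costs at most $1/k$ in correlation. The correlation with $\sigma_p$ remains at least $c\sqrt u\ge1/\Lambda$, so Lemma 1 applies. The two vectors $y_1,y_2$ spanning $U_p$ therefore have norm one. Changing their signs if necessary,
$$b_j:=\langle y_j,\sigma_p\rangle\ge(\theta_j\mu_j+\zeta_j)\big(1-C\|\Delta\|^2/u^2\big)-1/k.$$
On $H$ we have $|\langle y_1,y_2\rangle|\le(e^{-2f}+2\epsilon)^2+12\epsilon\le e^{-2f}$. This gives the required sup norm bound on $U_p$.

Both $\zeta_j^2/\mu_j^2$ and $1/(k\sqrt u)$ are at most $C\epsilon$. Taking logarithms, we obtain
$$\frac{1+12\epsilon}{b_j^2}\le\theta_j^{-2}(1+\hat R_j)e^{\xi_j},\qquad\xi_j=-\frac{2\zeta_j}{\theta_j\mu_j}+\frac{C\|\Delta\|^2}{u^2}+C\epsilon.$$

Take the deterministic weights $w_j=R_p/S_j$, with $S_j$ as in Definition 2. They sum to one. The vector $y=\sum_jw_jy_j/b_j\in U_p$ has $\langle y,\sigma_p\rangle=1$. Using $\langle y_1,y_2\rangle\le b_1b_2+12\epsilon$, we get
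$$\hat R_p\le\|y\|^2-1\le\sum_jw_j^2\Big(\frac{1+12\epsilon}{b_j^2}-1\Big).$$
On $H$, $|\xi_j|$ is as small as we wish. Since $\theta_j\le e^{-2f}$, it follows that
$$\hat R_p\le\sum_jw_j^2\big[\theta_j^{-2}e^{\xi_j}\hat R_j+2(\theta_j^{-2}-1)\big].\tag{6}$$

*Step 3: moments.* Write $\|\cdot\|_L$ for the $L$th moment norm of a random variable, and let $r_p=\|\hat R_p1_{G'_p}\|_L$, with $r=0$ at leaves. Condition again on the first stage. By (2),
$$\mathbb E\exp\big(-4L\zeta_j/(\theta_j\mu_j)\big)\le e^{CL\epsilon^2/u}\le e^{CL\epsilon}.$$
By (5) and the definition of $H$, the variable $k\|\Delta\|^21_H$ has the tail bound (5) for every $x>0$. Since $L/k=\epsilon^2$ and $\epsilon/u$ is small, this gives
$$\mathbb E\big[\exp(2CL\|\Delta\|^2/u^2)1_H\big]\le e^{C'\epsilon^2/u^2}\le e^{f}.$$
By Cauchy–Schwarz, the conditional value of $\|e^{\xi_j}1_H\|_L$ is at most $e^{C\epsilon+f/L}$.

The variable $\hat R_j1_{G_j}$ is fixed by the first stage and is at most $1/u$. The factor $e^{C\epsilon}$ therefore adds at most $C\epsilon/u\le\theta_j^{-2}-1$ to the bracket in (6). Minkowski's inequality yields
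$$r_p\le\sum_jw_j^2\big[e^{f/L}\theta_j^{-2}r_j+3(\theta_j^{-2}-1)\big].\tag{7}$$
For comparison, $R_p=\sum_jw_j^2[\theta_j^{-2}R_j+\theta_j^{-2}-1]$.

*Step 4: unrolling.* Fix $v$. For a vertex $x$ lying $|x|\ge1$ levels below $v$, put
$$c_x=(1-\theta_x^2)\prod_yw_y^2\theta_y^{-2},$$
where $y$ runs over the path from $v$ to $x$, excluding $v$, and $\theta_y$ belongs to the edge above $y$. Then
$$R_v=\sum_xc_x,\qquad r_v\le3\sum_xc_xe^{f|x|/L}.$$
We have $S_y\ge\theta_y^{-2}R_y$ and $S_x\ge\theta_x^{-2}(1-\theta_x^2)$. So the product of the weights telescopes to give $\prod_yw_y\le R_v\theta(v,x)^2/(1-\theta_x^2)$. As $R_v\le1/t\le k$,
$$c_x\le R_v\,k\,e^{-4f|x|}/(1-e^{-4f}).$$
The terms of $\sum_xc_xe^{f|x|/L}$ with $|x|\le L/f$ total at most $eR_v$. There are at most $2n$ others, and $nke^{-3L}\le1$, so they total at most $2R_v/(1-e^{-4f})$. Hence $r_v\le AR_v\le A/t$.

By Markov's inequality, $\mathbb P[G'_v\setminus G_v]\le e^{-L}$. Summing over the possible lowest vertices at which $G_v$ fails gives the stated probability. On $G_v$, Lemma 1 gives $m(X,v)\ge\mu_v-1/k\ge\sqrt u/2$. □

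We now divide $T$ into pieces that the table will contain. Let $t$ and $b$ be as in Theorem 1(b), and call the $b$ edges counted there *bad*. If $t>1$, every edge is bad and there is nothing to prove, so assume $t\le1$.

Suppose $b\ge1$. Mark the ends of the bad edges, and the vertices of degree three in the subtree that the bad edges span. There are at most $2b$ marked vertices of the first kind and $b$ of the second. The components left by deleting the marked vertices are the *pieces*. There are at most $2\cdot2b+3b=7b$ of them, and no edge incident to a piece is bad.

A piece has at most two boundary edges, since otherwise it would contain a marked vertex of the second kind. We assign it a true cluster as follows.

* A piece with one boundary edge is a clade, and is itself a true cluster.
* A piece with two boundary edges is a path $p_1,\dots,p_s$ between them, with a clade $K_i$ hanging from each $p_i$. Put $M_1=K_1$ and $M_j=(M_{j-1},K_j)$. Its cluster is $M_s$.

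If $b=0$, we regard $T$ as one piece. Its cluster is the pair of clades of any edge.

Fix the least threshold $\tau$ exceeding $24\gamma/(1-e^{-2f})$. It is one of those tried by Algorithm 1 when $C_1$ is large.

**Lemma 6.** *If $C_1$ is large enough, then with probability at least $1-\delta$ the event $\mathcal E$ holds and the cluster of every piece is an entry of the table for $\tau$.*

*Proof.* Apply Lemma 5 to the children of the clusters of the pieces. Each subcluster is either a clade of signal at least $t$, or some $M_j$ with exit $p_j$, whose signal is at least $e^{-4g}t$ by (1). The total failure probability is at most $400nk^2e^{-L}\le\delta/2$. For $C_1$ large we conclude that
$$m(X,v)^2\ge8\tau\tag{8}$$
whenever $X$ is one of these subclusters and $v$ lies within distance $6g$ beyond its exit. Assume this and $\mathcal E$.

We show by induction that each subcluster $M=(X,Y)$ of the cluster of a piece is an entry in all rounds from its height onward. All the links involved have length at most $3g$, and all their edges have length at least $f$. Condition (A1) follows from Lemma 4(ii). Condition (A2) follows from (8) and Lemma 4(i), applied at the exits of $X_1$ and $X$. For (A3), use the notation of Lemma 3(iii). By (4) and (8), the three estimates are within a factor two of $xy_1,xy_2,y_1y_2\ge8\tau$, and $x^2\ge8\tau$. So $M$ is accepted.

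It remains to find a slot that $M$ wins. By (F1), it suffices that every true cluster eligible for the slot has all its taxa in $M$.

If $M$ is a clade, or $M_2$, or the cluster of the whole tree, use the slot with both keys equal to the key of $M$. Any eligible cluster has link $\lambda(M)$. Its taxa lie behind the ends of that link, and hence in $M$.

If $M=M_j$ with $j\ge3$, use the keys of $M_j$ and $M_2$. An eligible cluster has link $\lambda(M_j)$. So it has a taxon in $K_j$, and its taxa lie in $M_j$ or beyond the boundary edge at $p_1$. It also has a subcluster with link $\lambda(M_2)$. The taxon in $K_j$ reaches that subcluster at $p_2$, whereas a taxon beyond the boundary edge would reach it at $p_1$. By (F3), there is no taxon of the latter kind. □

*Proof of Theorem 1(b).* Assume the event of Lemma 6, and consider the forest assembled for $\tau$. If $b=0$, the whole tree is an entry, and the local search ends with $\alpha=1$.

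Let $b\ge1$, and suppose that three sets of the final forest have their spans inside one piece, whose cluster is $K$. Delete the taxa of $K$ from all sets. At most one remaining set has taxa beyond two different boundary edges, since the span of such a set contains $p_1$. Split that set, if it exists, along the edge of its tree that contains the path $p_1,\dots,p_s$.

Each remaining set now lies beyond a single boundary edge, and that edge has length at least $f$. By Lemma 4(ii), $K$ is clear of all of them. This legal move removes at least three sets and adds at most two, which is a contradiction.

So each piece contains at most two spans. Every other span contains a marked vertex, and the spans are vertex-disjoint. Hence $\alpha\le2\cdot7b+3b=17b$. □

## 4. Optimality

### 4.1. A lower bound for every tree.

The following comparison is of the kind found in [8, 11]. We include a short proof.

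**Lemma 7.** *For one site on a rooted binary tree $K$, let $X$ be the conditional mean of the root state given the leaves. Then $\mathbb EX^2\le2\eta(K)$.*

*Proof.* We use induction, the case of a leaf being clear. Let $X_j$ be the conditional mean of the root state given the leaves of $K_j$. Put $x_j=\mathbb EX_j^2$ and $\eta_j=\theta_j^2\eta(K_j)$, so that $x_j\le2\eta_j$.

Relative to the product of the two marginal laws, the leaves have density $1+X_1X_2$, and $X=(X_1+X_2)/(1+X_1X_2)$. Thus $1-\mathbb EX^2$ is the mean of $(1-X_1^2)(1-X_2^2)/(1+X_1X_2)$ under the product law. Averaging over the sign of $X_1$ shows that it is at least $(1-x_1)(1-x_2)$.

If some $\eta_j\ge1/2$, the claim follows from (1). Otherwise
$$\mathbb EX^2\le1-(1-2\eta_1)(1-2\eta_2)\le2\,\frac{\eta_1+\eta_2-2\eta_1\eta_2}{1-\eta_1\eta_2}=2\eta(K).\qquad□$$

*Proof of Theorem 2.* As in [13], we rearrange deep subtrees. We also adjust the lengths so that all correlations of a single rearranged subtree with the outside are preserved.

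Let $t=c_1\sqrt{\log(1/\delta)/k}$ with $c_1\le e^{-4g}$, so that $t\le e^{-4g}$. Fix a $t$-weak edge $e$, and a clade of it with root $v$ and signal less than $t$. By (1), neither $v$ nor its children are leaves. Let $K_1,K_2$ be the clades below one child of $v$, let $K_3$ be the clade of the other child, and let $O$ be the rest of $T$. Each $K_i$ has signal less than $e^{8g}t$.

Form $T'$ by detaching $K_2$ and reattaching it to the edge above $K_3$, at distance $f/2$ from $v$. Keep the distances from $v$ to the roots of all three $K_i$ unchanged. Then $T'\in\mathbb T[f/2,2g]$.

Consider one site, conditioned on $\sigma_v=1$; the other sign is symmetric. Let $X_i$ be as in Lemma 7 for $K_i$, and let $a_i$ be the value of $\theta$ between $v$ and the root of $K_i$. Given its root state $s$, the leaf pattern of $K_i$ has density $1+sX_i$ relative to its marginal law. Let $P,P'$ be the joint densities of the three patterns under $T,T'$, relative to the product of the marginals. With $\Pi=\prod_i(1+a_iX_i)$, expanding gives
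$$|P-\Pi|\le2|X_1X_2|,\qquad|P'-\Pi|\le2|X_2X_3|,\qquad P'\ge(1-e^{-f})^3.$$
By Lemma 7, the $\chi^2$ divergence of $P$ from $P'$ is at most $Ct^2$. Given $\sigma_v$, the states in $O$ are independent of these patterns and have the same law in both trees. So the relative entropy between the two laws of the full data is at most $Ckt^2\le\frac18\log(1/\delta)$, for $c_1$ small.

Let $E_e$ be the event that some output tree displays $x_1x_2|x_3o$ for some $x_i\in K_i$ and $o\in O$. Under $T'$ this makes the output inaccurate, so it has probability at most $\delta$. By the data processing inequality,
$$\mathbb P_T[E_e]\log(1/\delta)-\log2\le\tfrac18\log(1/\delta).$$
Hence $\mathbb P_T[E_e]\le3/8$. With probability at least $1/2$, the output on $T$ is therefore accurate and $E_e$ fails.

In that case, one of the five edges joining $K_1,K_2,K_3$ and $O$ lies in no span. Otherwise vertex-disjointness would put all five in one span, and $E_e$ would hold. These five edges are within two steps of $e$ in the line graph, so each edge of $T$ arises in this way for at most $13$ edges $e$.

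Finally, an accurate forest leaves at most $2(\alpha-1)$ edges outside its spans. To see this, contract each span to a point; all other vertices of the resulting tree have degree three. Taking expectations gives $2(\mathbb E\alpha-1)\ge N(t)/26$. □

### 4.2. Comparing the bounds.

Let $T\in\mathbb T[f,g]$, and root it at a leaf. Each edge then has one descending and one ascending clade. Let $D(t)\le N(t)$ count the descending clades with signal less than $t$.

For $t\le1$, a clade with signal less than $t$ has two children, each with signal less than $e^{4g}t$ by (1). If it is descending, so are both children. If it is ascending, it has one descending child, and that child determines it. Hence
$$D(e^{4g}t)\ge2D(t),\qquad N(t)\le2D(e^{4g}t)\qquad(t\le1).\tag{9}$$
In particular, $N(e^{-48g}t)\le N(t)/1024$ for $t\le1$.

Next, for $\delta\le1/n$, Theorem 1(b) implies that with probability at least $1-\delta$ the output is accurate and
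$$\alpha\le\max\Big\{1,\ 17N\big(C_2\sqrt{\log(1/\delta)/k}\big)\Big\},\tag{10}$$
where $C_2=C_2(f,g)$. Indeed, let $q$ be a large constant. If $k\le\delta^{-q}$, then $\log(nk/\delta)\le(q+2)\log(1/\delta)$. Otherwise the threshold in Theorem 1(b) is at most $Ck^{-1/3}\le n^{-4g/\log2}$. Every clade has a leaf within $\log_2n$ edges of its root, so by (1) no edge is then weak.

*Proof of Theorem 3.* Let $t=c_1\sqrt{\log(1/\delta)/k}\le1$. With at least $Ck$ sites, the threshold in (10) is at most $e^{-48g}t$. Therefore
$$\alpha\le1+\tfrac{17}{1024}N(t)\le1+\tfrac1{52}N(t).$$
By Theorem 2, this is at most the expected number of components returned by $\mathcal B$. □

### 4.3. Worst-case and random trees.

Note that $e^{4g}=2^{1+\beta}$. For integers $h\ge0$, put $V_h=\sum_{j=0}^h2^{\beta j}$. Depth below is counted in edges.

**Lemma 8.** (i) *A clade with lengths at most $g$ and signal less than $1/(16V_h)$ has more than $\frac342^h$ vertices at depth $h$, and fewer than $\frac142^h$ leaves at depth at most $h$.*

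(ii) *A clade with all lengths $g$ and no leaf at depth less than $h$ has signal at most $2/V_h$.*

*Proof.* Definition 2 can be written as
$$\frac1{\eta(K)}=\min_{w_1+w_2=1}\Big\{\sum_j\frac{w_j^2}{\theta_j^{2}\eta(K_j)}+2w_1w_2\Big\}.$$
In case (ii), this is at least $2^\beta\min_j\eta(K_j)^{-1}+\frac12$, and the claim follows by induction.

Iterating the same formula shows that $1/\eta$ is the minimum of $\sum_{x,y}\nu(x)\nu(y)\theta(v,x\wedge y)^{-2}$ over probability measures $\nu$ on the leaves. Here $v$ is the root and $x\wedge y$ is the last common ancestor. Give each leaf at depth $j\le h$ the mass $2^{-j}$. If the total mass were at least $1/4$, normalizing it would give
$$1/\eta\le16\sum_{j\le h}2^{-j}e^{4gj}=16V_h.$$
So in case (i) the total mass is less than $1/4$, which implies both assertions. □

*Proof of Theorem 4.* By (10), Algorithm 1 has $\mathbb E\alpha\le2+17N(t)$ with $t=C_2\kappa^{-1/2}$. For upper bounds, we use an $h$ with $16e^{8g}tV_h\le1$. For lower bounds, we apply Theorem 2 with $t'=c_1\kappa^{-1/2}$, and use the least $h'$ with $V_{h'}>2/t'$.

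If $\beta<0$, then $V_h$ is bounded, so every $h$ is allowed once $\kappa$ is large. By Lemma 8(i) no edge is weak, and (10) gives the claim. If $\beta\ge0$, take the largest allowed $h$. Both $h$ and $h'$ are $\Theta(\sqrt\kappa)$ when $\beta=0$. Both $2^h$ and $2^{h'}$ are $\Theta(\kappa^{1/(2\beta)})$ when $\beta>0$.

*Worst case.* By Lemma 8(i), both children of a clade counted by $D(e^{4g}t)$ have at least $2^{h-1}$ leaves. At most $n2^{1-h}$ vertices of a rooted tree have this property, so (9) gives $N(t)\le4n2^{-h}$.

Conversely, if $n\ge2^{h'+1}$, take a tree containing $\lfloor n2^{-h'}\rfloor$ disjoint complete clades of height $h'$. By Lemma 8(ii), $N(t')\ge n2^{-h'-2}$. For smaller $n$ the bound $\alpha\ge1$ suffices.

*Random topology.* Rooting at a leaf and ordering children at random gives a uniform plane binary tree with $n-2$ internal vertices and $n-1$ leaves. Explore a descending clade breadth first, recording whether each vertex is internal or a leaf.

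Fix a possible initial record with $i$ internal vertices and $l$ leaves. Collapse an occurrence of it to one special vertex, and count plane trees by their degrees [17, Theorem 5.3.10]. The expected number of clades that begin with this record is
$$(2n-3)\binom{2n-3-i-l}{n-2-i}\Big/\binom{2n-3}{n-2}.$$
This is $2n-3$ times the probability of drawing the record from a shuffled deck of $n-2$ internal cards and $n-1$ leaf cards.

By Lemma 8(i), in a clade counted by $D(e^{4g}t)$, fewer than a third of the first $\lceil\frac342^h\rceil$ vertices are leaves. Hoeffding's inequality for sampling without replacement [10] and (9) give
$$\mathbb EN(t)\le4n\exp(-2^h/24).$$
In particular, there is no weak edge with probability $1-o(1)$ once $2^h\ge48\log n$. This gives the sequence lengths for almost all trees stated in Section 1.1.

Conversely, if $2^{h'}\le n/2$, the first $2^{h'}-1$ cards are all internal with probability at least $4^{-2^{h'}}$. Lemma 8(ii) then gives $\mathbb EN(t')\ge n4^{-2^{h'}}$. For larger $h'$ the bound $\alpha\ge1$ again suffices. Substituting the values of $h$ and $h'$ gives the table. □

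## References

[1] Albert, M. 2018. Concentration inequalities for randomly permuted sums. arXiv:1805.03579.

[2] Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S., Song, L., Zhang, T. 2011. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

[3] Bercu, B., Delyon, B., Rio, E. 2015. *Concentration Inequalities for Sums and Martingales.* Springer.

[4] Daskalakis, C., Hill, C., Jaffe, A., Mihaescu, R., Mossel, E., Rao, S. 2006. Maximal accurate forests from distance matrices. *Proc. RECOMB 2006.*

[5] Daskalakis, C., Mossel, E., Roch, S. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields* 149.

[6] Daskalakis, C., Mossel, E., Roch, S. 2011. Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM J. Discrete Math.* 25.

[7] Erdős, P., Steel, M., Székely, L., Warnow, T. 1999. A few logs suffice to build (almost) all trees (I). *Random Structures and Algorithms* 14.

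[8] Evans, W., Kenyon, C., Peres, Y., Schulman, L. 2000. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.

[9] Gronau, I., Moran, S., Snir, S. 2012. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. *Random Structures and Algorithms* 40.

[10] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

[11] Lyons, R. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.* 20.

[12] Mihaescu, R., Hill, C., Rao, S. 2013. Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica* 66.

[13] Mossel, E. 2004. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356.

[14] Mossel, E. 2007. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 4.

[15] Roch, S. 2011. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.

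[16] Roch, S., Sly, A. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields* 169.

[17] Stanley, R. 1999. *Enumerative Combinatorics, Volume 2.* Cambridge University Press.
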